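# A SHORT PROOF FOR THE INVERSE CENTER LOCATION PROBLEM ON A TREE

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short, self-contained proof that the inverse center location problem on a tree, with linear modification costs and with bounds that keep the edge weights positive, can be solved in $O(|V|^2)$ time. This implies the $O(|V|^2\log|V|)$ theorem of Yang and Zhang and matches the bound of Alizadeh and Burkard. The problem is relaxed to one inequality, and the relaxation is solved by applying one formula to every edge. For equal costs, one sort and $O(|V|)$ further steps suffice, and $\Omega(|V|\log|V|)$ steps are necessary in the algebraic computation tree model.

**Key words** Center location, convex piecewise linear function, dynamic programming, inverse optimization, tree.

## 1 Introduction

A center of a network is a vertex whose largest distance to the other vertices is as small as possible. It is the natural site for an emergency facility. If the facility has already been built at some other vertex, one may try to change the edge weights, as cheaply as possible, so that this vertex becomes a center. This is the inverse center location problem.

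On a tree the problem reads as follows. Let $T=(V,E)$ be a tree with $n=|V|\ge 2$ vertices and a prescribed vertex $s$. Each edge $e$ has a weight $w(e)>0$, unit costs $c^+(e),c^-(e)>0$, and bounds $b^+(e)\ge0$ and $0\le b^-(e)<w(e)$. Write $y_+=\max\{y,0\}$. We must find a weight vector $z$ with the following properties, or report that a) and b) cannot both hold:

a) $s$ is a center of $T$ under $z$;

b) $w(e)-b^-(e)\le z(e)\le w(e)+b^+(e)$ for every $e\in E$;

c) subject to a) and b), $z$ minimizes
$$C(z)=\sum_{e\in E}\big[c^+(e)\,(z(e)-w(e))_+ + c^-(e)\,(w(e)-z(e))_+\big].$$

Condition b) keeps all weights positive. Running times count arithmetic operations and comparisons.

Cai, Yang, and Zhang [1] showed that the problem is NP-hard on general networks. The main theorem of Yang and Zhang [2] is that it can be solved on a tree in $O(n^2\log n)$ time. Their proof uses a long exchange argument to obtain a family of linear programs. It then dualizes each program to a flow problem, applies the algorithm of Booth and Tarjan [3], and recovers a primal solution by complementary slackness. Alizadeh and Burkard [4] reached $O(n^2)$ by developing a procedure that lowers one rooted tree and raises another until their heights agree.

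We prove the $O(n^2)$ bound without flows, cuts, duality, or a balancing procedure. The bound is not new, and the contribution is the proof, which rests on two observations. First, all but one of the conditions for $s$ to be a center can be dropped, because an optimal solution satisfies the others automatically. Second, shortening an edge of one subtree and lengthening an edge of the other are the same operation on a convex function of one variable. One pass through the tree therefore solves the problem.

Several ingredients are borrowed. The split into two subtrees and the comparison of their heights come from [2], and are related to Handler's description of the center of a tree [5]. Our functions are time-cost trade-off curves in the sense of Fulkerson [6]. Building piecewise linear functions recursively is a standard technique; see [3, 7], or the "slope trick" of programming contests.

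Yang and Zhang also state an $O(n)$ bound for equal costs. Alizadeh and Burkard [8] corrected that result and gave an $O(n\log n)$ algorithm. We do not prove the linear bound. We show instead that it is false for algorithms that use only arithmetic operations and comparisons on real data.

Section 2 reduces the problem to one inequality, and Section 3 completes the proof of the main theorem. These two sections use no cited result. Section 4 treats equal costs, and Section 5 contains some closing comments.

## 2 Single Inequality Formulation

Let $P(u,v)$ be the path between $u$ and $v$, let $d_z(u,v)$ be its length under $z$, and let $R_z(v)=\max_{u\in V} d_z(v,u)$. Thus $s$ is a center when it minimizes $R_z$.

Choose a vertex farthest from $s$ under $w$, and let $r$ be the neighbor of $s$ on the path to it. Deleting the edge $[s,r]$ leaves a tree $T_1$ rooted at $r$ and a tree $T_2$ rooted at $s$. These trees stay fixed from now on. Their heights under $z$ are
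$$h_1(z)=\max_{v\in T_1}d_z(r,v),\qquad h_2(z)=\max_{v\in T_2}d_z(s,v).$$

**Assertion 1** *Let $z>0$, and write $h_i=h_i(z)$ and $\lambda=z([s,r])$. If $h_1>h_2$, then $s$ is not a center under $z$. If $h_1\le h_2\le h_1+\lambda$, then $s$ is a center under $z$.*

*Proof* We have $R_z(s)=\max\{h_1+\lambda,h_2\}$ and $R_z(r)=\max\{h_1,h_2+\lambda\}$. In the first case, $R_z(r)<h_1+\lambda=R_z(s)$.

In the second case, $R_z(s)=h_1+\lambda$. Every vertex of $T_2$ is at distance at least $h_1+\lambda$ from a deepest vertex of $T_1$. Every vertex of $T_1$ is at distance at least $h_2+\lambda\ge h_1+\lambda$ from a deepest vertex of $T_2$. Hence $s$ minimizes $R_z$. ∎

The choice of $r$ gives $h_2(w)\le h_1(w)+w([s,r])$. So if $h_1(w)\le h_2(w)$, then $s$ is already a center and $z=w$ is optimal. Assume from now on that $h_1(w)>h_2(w)$, and consider the problem
$$\min\{C(z)\mid z\text{ satisfies b) and } h_1(z)\le h_2(z)\}.\tag{1}$$

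**Assertion 2** *If (1) is infeasible, so is the inverse problem. Every optimal solution of (1) is an optimal solution of the inverse problem.*

*Proof* By Assertion 1, every $z$ satisfying a) and b) is feasible for (1). It remains to show that an optimal solution $z$ of (1) satisfies a).

Since $w$ is infeasible for (1), we have $C(z)>0$. Suppose that $h_1(z)<h_2(z)$. By continuity, $z+\varepsilon(w-z)$ is feasible for small $\varepsilon>0$. Its cost is $(1-\varepsilon)C(z)<C(z)$, a contradiction. Hence $h_1(z)=h_2(z)$, and $s$ is a center by Assertion 1. ∎

In (1), we may undo any lengthening in $T_1$, any shortening in $T_2$, and any change to $[s,r]$. This preserves feasibility and does not raise the cost. We therefore take $z=w-x$ on $T_1$ and $z=w+x$ on $T_2$, and define
$$(a(e),b(e),c(e))=\begin{cases}(-w(e),\ b^-(e),\ c^-(e)),& e\in T_1,\\ (w(e),\ b^+(e),\ c^+(e)),& e\in T_2.\end{cases}$$
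The bounds become $0\le x(e)\le b(e)$, and the cost becomes $\sum_e c(e)x(e)$. Note that $a(e)+x(e)$ equals $-z(e)$ on $T_1$ and $z(e)$ on $T_2$.

## 3 Dynamic Programming Algorithm

A *curve* with *corners* $t_1<\dots<t_k$, where $k\ge1$, is a convex function $f:\mathbb R\to[0,+\infty]$ that is $+\infty$ to the left of $t_1$, finite and linear on each $[t_i,t_{i+1}]$, and zero on $[t_k,+\infty)$. We store a curve as the sorted list of its corners and slopes.

The sum of two curves with $k$ and $k'$ corners is a curve with at most $k+k'$ corners. It is found in $O(k+k')$ time by merging the lists. We need only one other operation. For an edge $e$, define
$$(S_ef)(t)=\min_{0\le x\le b(e)}\{c(e)\,x+f(t+a(e)+x)\}.\tag{2}$$

**Assertion 3** *If $f$ is a curve with $k$ corners, then $S_ef$ is a curve with at most $k+1$ corners, and it can be found in $O(k)$ time. If $\tau$ is a corner of $f$ that minimizes $f(y)+c(e)y$, then the minimum in (2) is attained at*
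$$x=\min\{b(e),\ (\tau-t-a(e))_+\}.\tag{3}$$

*Proof* We omit the argument $e$. The convex function $f(y)+cy$ has slope $c>0$ after the last corner, so it attains its minimum at a corner $\tau$. A scan of the slopes finds $\tau$.

With $y=t+a+x$, problem (2) amounts to minimizing $f(y)+cy$ over $[t+a,\,t+a+b]$. By convexity, the point of this interval nearest to $\tau$ is a minimizer. This is (3), and substitution gives
$$(S_ef)(t-a)=\begin{cases}f(t+b)+cb,& t\le\tau-b,\\ f(\tau)+c(\tau-t),&\tau-b\le t\le\tau,\\ f(t),& t\ge\tau.\end{cases}$$
So, up to a horizontal shift, the graph of $S_ef$ is obtained by cutting the graph of $f$ at $\tau$ and inserting one segment of slope $-c$. The slopes of $f$ are at most $-c$ before $\tau$ and at least $-c$ after $\tau$. The result is therefore convex, and it has at most one more corner. ∎

We now attach a function to each vertex. As usual, the minimum over the empty set is $+\infty$.

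- For $v\in T_1$, let $f_v(t)$ be the least cost of shortening edges below $v$ so that the subtree rooted at $v$ has height at most $t$.
- For $v\in T_2$, let $f_v(t)$ be the least cost of shortening edges of $T_1$ and lengthening edges of $P(s,v)$ so that $h_1(z)\le d_z(s,v)+t$.

The inequality $h_1(z)\le h_2(z)$ holds exactly when $h_1(z)\le d_z(s,v)$ for some $v\in T_2$. Hence the optimal value of (1) is
$$\min_{v\in T_2}f_v(0).\tag{4}$$

**Assertion 4** *If $v\in T_1$ has no children, then $f_v$ is the curve whose only corner is $0$. The remaining functions satisfy*
$$f_v=\sum_{u\text{ child of }v}S_{[u,v]}f_u\qquad\text{for } v\in T_1\text{ with children},\tag{5}$$
$$f_s=f_r,\qquad f_v=S_{[u,v]}f_u\qquad\text{for } v\in T_2\text{ with parent }u.\tag{6}$$

*Proof* The first claim and the equality $f_s=f_r$ follow from the definitions.

In (5), the subtree at $v$ has height at most $t$ if and only if, for each child $u$, the subtree at $u$ has height at most $t-z([u,v])$. Different children involve disjoint sets of edges, so their least costs add.

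In (6), the condition $h_1(z)\le d_z(s,v)+t$ is the same as $h_1(z)\le d_z(s,u)+t+z([u,v])$.

In both cases, fixing $x(e)$ on $e=[u,v]$ costs $c(e)x(e)$ and leaves the problem that defines $f_u(t+a(e)+x(e))$. Minimizing over $x(e)$ gives (2). ∎

**Theorem 1** *The inverse center location problem on a tree, with arbitrary positive unit costs and with bounds satisfying $b^-<w$, can be solved in $O(n^2)$ time.*

*Proof* Find $r$, $h_1(w)$, and $h_2(w)$ in linear time, and return $w$ if $h_1(w)\le h_2(w)$. Otherwise, compute the curves $f_v$ by Assertion 4, going up $T_1$ and then down $T_2$. Record the corner $\tau$ used at each edge.

In the formation of any one curve, each leaf and each edge contributes at most one corner. So every curve has at most $2n$ corners. There are $O(n)$ sums, operations $S_e$, and evaluations at $0$, and each takes $O(n)$ time. We thus obtain (4) in $O(n^2)$ time. If it is $+\infty$, the inverse problem is infeasible by Assertion 2.

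Otherwise, start with $t=0$ at a vertex attaining (4), and retrace the recursion: up to $s$, across to $r$ with the same $t$, and down all of $T_1$. At each edge $e$ reached with argument $t$, choose $x(e)$ by (3) and pass the argument $t+a(e)+x(e)$ to its other end. Set $x=0$ on the remaining edges. Each choice attains the minimum in (2), so this gives an optimal solution of (1) in $O(n)$ further time. By Assertion 2, it solves the inverse problem. ∎

**Remark 1** Each corner is a signed sum of weights and bounds along a path, and each slope is minus a sum of unit costs of distinct edges. For rational data the numbers therefore have polynomial size, and the algorithm is strongly polynomial. Feasibility alone can be tested in linear time, since (1) is feasible exactly when $h_1(w-b^-)\le h_2(w+b^+)$.

## 4 Equal Modification Cost Case

Suppose now that all unit costs are equal, say to $1$. We keep the assumption $h:=h_1(w)>h_2(w)$. For a path $P$, write $b(P)$ and $x(P)$ for the sums of $b$ and $x$ over $P$.

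All slopes are now integers, so every negative slope is at most $-1$. Hence $f_u(y)+y$ is minimized at the least zero of $f_u$. For $u\in T_1$, this zero is $D(u)-d_w(r,u)$, where $D(u)$ is the largest distance under $w$ from $r$ to a vertex of the subtree at $u$.

The value $f_r(t)$ is finite exactly when $t\ge t_0:=h_1(w-b^-)$. Retrace the recursion from such a $t$. For an edge $e=[v,u]$ of $T_1$, with $v$ the parent of $u$, the argument reaching $v$ is $t-d_w(r,v)+x(P(r,v))$. So (3) becomes
$$x(e)=\min\{b(e),\ (D(u)-t-x(P(r,v)))_+\}.$$
This is the top-down rule of [2, Section 4].

In this formula, $x(P(r,v))$ may be replaced by $b(P(r,v))$. Indeed, the two differ only if some edge $[v',u']$ of $P(r,v)$, with lower end $u'$, has $x<b$. In that case
$$b(P(r,v))\ge x(P(r,v))\ge x(P(r,u'))\ge D(u')-t\ge D(u)-t,$$
and both versions give $x(e)=0$. With $m(e)=D(u)-b(P(r,v))$, we obtain
$$f_r(t)=\sum_{e\in T_1}\big[(m(e)-t)_+-(m(e)-b(e)-t)_+\big]\qquad(t\ge t_0).\tag{7}$$

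For $v\in T_2$, lengthening $P(s,v)$ to length $t$ costs $t-d_w(s,v)$. The convex function $t+f_r(t)$ is least at $t=h>d_w(s,v)$. Therefore
$$f_v(0)=\rho_v-d_w(s,v)+f_r(\rho_v),\qquad \rho_v=\min\{h,\ d_w(s,v)+b(P(s,v))\}.\tag{8}$$

The numbers $m(e)$, $m(e)-b(e)$, and $\rho_v$ can be found in linear time. Once they are sorted, one sweep evaluates (7) at every $\rho_v\ge t_0$, and (8) gives (4). If (4) is finite and attained at $v$, we lengthen $P(s,v)$ to $\rho_v$ in any way within the bounds and apply the top-down rule with $t=\rho_v$. This proves the following theorem, whose $O(n\log n)$ bound is due to [8].

**Theorem 2** *With equal unit costs and $b^-<w$, the problem can be solved by one sort of at most $2n$ numbers and $O(n)$ further steps, hence in $O(n\log n)$ time.*

For a lower bound we use algebraic computation trees, whose steps are the operations $+,-,\times,/,\sqrt{\ }$ and sign tests on real numbers. Ben-Or [9] proved that such a tree deciding membership in a set $W\subseteq\mathbb R^k$ with $N$ connected components has depth at least $\gamma_1\log N-\gamma_2k$, where $\gamma_1,\gamma_2>0$ are absolute constants.

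**Theorem 3** *In the algebraic computation tree model, the equal cost problem on trees with at most $n$ vertices requires $\Omega(n\log n)$ steps in the worst case.*

*Proof* Let $k\ge2$, $M=k^2$, and $q(y)=(k-y)(k-y+1)/2$. Then $0\le q(y)<M$ on $[0,k]$. Given $(y_1,\dots,y_k)\in[0,k]^k$, form a tree with $2k+2$ vertices and the following edges:

- an edge $[s,r]$ of weight $1$;
- edges $[r,u_i]$ with $w=M+i$ and $b^-=i$, for $1\le i\le k$;
- edges $[s,v_j]$ with $w=y_j+q(y_j)$ and $b^+=M-q(y_j)$, for $1\le j\le k$.

Every other bound is half the weight of its edge. All weights are positive, $h=M+k>h_2(w)$, $t_0=M$, and $\rho_{v_j}=M+y_j$. Hence $f_s(0)=+\infty$, and (8) gives
$$f_{v_j}(0)=M-q(y_j)+\sum_{i=1}^k(i-y_j)_+ .$$

The function $\sum_{i=1}^k(i-y)_+$ agrees with $q$ at $0,1,\dots,k$ and is linear between consecutive integers. Since $q''=1$, it exceeds $q(y)$ by $\theta(1-\theta)/2$, where $\theta$ is the fractional part of $y$. Thus the optimal cost is greater than $M$ if and only if no $y_j$ is an integer.

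The set $W$ of points of $[0,k]^k$ with no integer coordinate has $k^k$ connected components. It takes $O(k)$ steps to test membership in $[0,k]^k$, build the instance, and compare the cost of a returned solution with $M$. So an algorithm for the inverse problem decides membership in $W$ with $O(k)$ extra steps. By Ben-Or's theorem, it needs $\Omega(k\log k)$ steps. ∎

**Remark 2** These instances also show where the linear time method of [2] fails. When no path from $s$ in $T_2$ can be lengthened to $h$, that method selects the path that can be made longest. For $k=2$ and $(y_1,y_2)=(1,3/2)$, it selects $P(s,v_2)$ at cost $33/8$, whereas $P(s,v_1)$ gives cost $4$.

## 5 Concluding Remarks

The first part of Assertion 1 needs $z([s,r])>0$, so the assumption $b^-<w$, which is also made in the theorems of [2], is essential to our argument. The variant in which weights may fall to zero is treated in [4, 8] and is not covered here.

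Theorem 3 concerns real data. If the costs are equal and the weights and bounds are integers bounded by a fixed polynomial in $n$, then radix sort makes the algorithm of Theorem 2 linear on a random access machine. For arbitrary costs, our results leave a gap between $\Omega(n\log n)$ and $O(n^2)$.

## References

[1] M. Cai, X. Yang, and J. Zhang, The complexity analysis of the inverse center location problem, *Journal of Global Optimization*, 1999, **15**: 213–218.

[2] X. Yang and J. Zhang, Inverse center location problem on a tree, *Journal of Systems Science and Complexity*, 2008, **21**: 651–664.

[3] H. Booth and R. E. Tarjan, Finding the minimum-cost maximum flow in a series-parallel network, *Journal of Algorithms*, 1993, **15**: 416–446.

[4] B. Alizadeh and R. E. Burkard, Combinatorial algorithms for inverse absolute and vertex 1-center location problems on trees, *Networks*, 2011, **58**: 190–200.

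[5] G. Y. Handler, Minimax location of a facility in an undirected tree graph, *Transportation Science*, 1973, **7**: 287–293.

[6] D. R. Fulkerson, A network flow computation for project cost curves, *Management Science*, 1961, **7**: 167–178.

[7] J. Carlson and D. Eppstein, The weighted maximum-mean subtree and other bicriterion subtree problems, arXiv:cs/0503023, 2005.

[8] B. Alizadeh and R. E. Burkard, Uniform-cost inverse absolute and vertex center location problems with edge length variations on trees, *Discrete Applied Mathematics*, 2011, **159**: 706–716.

[9] M. Ben-Or, Lower bounds for algebraic computation trees, *Proceedings of the 15th Annual ACM Symposium on Theory of Computing*, 1983: 80–86.
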